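\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[nohead,margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb E}

\title{High-Contrast Elliptic Interface Problems Suffer from\\ the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study scalar two-phase diffusion in the $d$-dimensional unit cube when the interface is accessed through its level-set function. We construct polyhedral interfaces of area at most $d^6$ such that, for large $d$, contrast $d^{18}$ and a fixed bounded source, every randomized algorithm needs $2^{\Omega(d)}$ evaluations of the level-set function to find the energy of the solution within a factor of $3/2$. The obstruction also concerns representation. A neural network that may use the level-set function as a unit, and whose weights are at most exponential in its size, needs size $2^{\Omega(d)}$ to reach the $L^2$ error $d^{-12}$. For contrast $\kappa$ above a fixed power of $\log d$, both bounds take the form $2^{\Omega(\min\{d,\kappa^{1/18}\})}$. Together with an upper bound, this shows that, at polynomial area and accuracy, the energy can be computed from quasi-polynomially many evaluations if and only if the contrast is polylogarithmic in $d$. The hard instances with contrast $d^{18}$ can be solved with polynomially many quantum queries.
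\end{abstract}

\section{Introduction}

Steady heat flow in a composite and electrostatics in a mixture of dielectrics are governed by a diffusion equation whose coefficient jumps across an interface. The solution has little global regularity, and meshes that follow the interface are costly to build, above all in high dimension.

Let $\Omega=(0,1)^d$, let $\Omega_1\subset\Omega$ be open, and let $\Gamma=\Omega\cap\partial\Omega_1$. The coefficient $a$ equals $\kappa\ge2$ in $\Omega_1$ and $1$ elsewhere. We consider the problem
\begin{equation}\label{eq:pde}
\left\{\begin{aligned}
-\nabla\cdot(a\nabla u)&=f &&\text{in }\Omega\setminus\Gamma,\\
[u]=0,\quad[a\nabla u\cdot\mathbf n]&=0 &&\text{on }\Gamma,\\
u&=0 &&\text{on }\partial\Omega,
\end{aligned}\right.
\end{equation}
in the weak sense, with $|f|\le1$. The number $\kappa$ is the contrast.

Neural solvers such as the deep Ritz method \cite{EYu} need no mesh, and they can be adapted to interfaces by adding geometric features to the input \cite{HuLinLai}. Hu, Jin, Wang and Xu \cite{HJWX} recently proposed a solver that uses only volume samples and receives the geometry through a level-set function built into the network. It performs well on examples in up to five dimensions. Their approximation rate deteriorates with $d$, and the error analysis in \cite{HuWu} assumes a $C^2$ interface. This leaves a basic question: does access to the level-set function allow problem \eqref{eq:pde} to be solved, or at least its solution to be represented, at a cost polynomial in the dimension, the contrast, the area of the interface and the inverse accuracy?

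The known results point towards a positive answer. Networks avoid the curse of dimensionality for the Poisson equation \cite{GH}. Bounds polynomial in $d$ at fixed accuracy hold for smooth or Barron coefficients \cite{MLR,CLL,CH}. Moreover, \eqref{eq:pde} describes a Markov process, which can be simulated when the interface is smooth \cite{EM}. The lower bound of \cite{Mourrat} for homogenized coefficients is only polynomial in the inverse accuracy. Superpolynomial query lower bounds are known for Boolean formulas \cite{ZKH}, which correspond to series-parallel circuits \cite{JK}, and exponential ones for general sparse matrices and graphs \cite{Childs,GHV,MS}. Those constructions are free to choose the graph. In \eqref{eq:pde} the only freedom is the shape of one subset of a cube, and the insulating phase conducts everywhere.

In this work we show that the answer is negative. First, Theorem~\ref{thm:info} gives an exponential lower bound on the number of evaluations of the level-set function, for contrast and area polynomial in $d$. It applies to every architecture, loss, optimizer and adaptive sampling rule. Second, Theorem~\ref{thm:net} shows that no small network with exponentially bounded weights approximates the solution, even if it contains many copies of the level-set function and its weights are chosen with full knowledge of the interface. Third, Theorem~\ref{thm:upper} shows that the dependence on the contrast is correct up to the value of an exponent, and that polynomially many quantum queries suffice. Quantum solvers for rough coefficients in fixed dimension were developed in \cite{DP,BDP}. To the best of our knowledge, neither an exponential lower bound of this kind nor an exponential quantum query advantage was known for scalar two-phase diffusion. The hard interfaces have many components and exponentially small features, so the results do not concern interfaces that are smooth on a polynomial scale.

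The proof uses several ideas from other subjects. Hiding a low-dimensional structure in a graph that looks like a tree goes back to \cite{GR,Childs,GHV}. Flows and cuts serve as certificates as in \cite{BR,JK}, wires are routed one coordinate at a time as in \cite{VB}, and transcripts are compared as in \cite{Patarin}. The passage from algorithms to networks is in the spirit of lower bounds with advice \cite{CDGS}. The new ingredient is a hierarchy of random overlapping windows. It sorts a hidden potential in space, which keeps the leakage through the insulator small, while revealing almost nothing about that potential.

Section~\ref{sec:main} states the results. Section~\ref{sec:con} constructs the interfaces, Section~\ref{sec:an} proves the lower bounds, and Appendix~\ref{app} proves the upper bounds. The letters $c$ and $C$ denote positive absolute constants, $\dist$ is the distance in the maximum norm, and $\avg$ is the mean over a finite set.

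\section{Setting and main results}\label{sec:main}

The geometry is given by the signed distance function
\[
\phi(x)=\dist(x,\mathbb R^d\setminus\Omega_1)-\dist(x,\Omega_1).
\]
An \emph{evaluation} at $x$ returns $\phi(x)$ and any derivatives of $\phi$ that exist at $x$. The points may be chosen adaptively. The source $f$ is known, and all other computation is free. We write
\[
J=\int_\Omega fu=\int_\Omega a|\nabla u|^2
\]
for the energy. We call $\Omega_1$ \emph{admissible} if it is the interior of a finite union of closed axis-parallel boxes and $\mathcal H^{d-1}(\Gamma)\le d^6$.

\begin{Assumption}\label{ass}
The integer $n=\min\{d-1,\lfloor\kappa^{1/18}\rfloor\}$ satisfies $n\ge C_0\log d$, where $d\ge2$ and $C_0$ is a sufficiently large absolute constant.
\end{Assumption}

\begin{Theorem}\label{thm:info}
Let Assumption~\ref{ass} hold. There is a source $f:\Omega\to\{-1,0,1\}$, depending only on $d$ and $n$, with the following property. Suppose that, for every admissible $\Omega_1$, a randomized algorithm returns with probability at least $2/3$ a number $\widehat J$ such that
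\[
|\widehat J-J|\le\max\{J/2,\ d^{-12}\}.
\]
Then it makes at least $2^{n/500}$ evaluations of $\phi$ in the worst case.
\end{Theorem}

A \emph{level-set network of size $N$} is a feedforward network with at most $N$ units and at most $N$ real weights and biases, all of modulus at most $2^N$. A unit either applies the identity, ReLU or $\tanh$ to an affine combination of the inputs and earlier units, or applies $\phi$ to $d$ such combinations. This includes the architecture of \cite{HJWX} with these activations and this level-set function, which uses $\phi$ once.

\begin{Theorem}\label{thm:net}
Let Assumption~\ref{ass} hold, and let $f$ be the source in Theorem~\ref{thm:info}. There is an admissible $\Omega_1$ such that every level-set network $\tilde u$ of size $N\le2^{n/500}$ satisfies
\[
\|u-\tilde u\|_{L^2(\Omega)}\ge d^{-12}.
\]
\end{Theorem}

\begin{Theorem}\label{thm:upper}
Let $d\ge2$, $|f|\le1$ and $0<\varepsilon\le1/2$. In each of the following cases, $J$ can be found within $\varepsilon$ with probability at least $2/3$.
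\begin{itemize}
\item[\rm(i)] If $\mathcal H^{d-1}(\Gamma)\le A$ with $A\ge2$, a randomized algorithm does so from at most
\[
\exp\big(C\kappa\log(2/\varepsilon)\log(d\kappa\log(A/\varepsilon))\big)
\]
evaluations of the sign of $\phi$.
\item[\rm(ii)] If $\Omega_1$ is a union of cells of a known uniform grid, a quantum algorithm does so with at most $C\kappa\varepsilon^{-2}\log(2/\varepsilon)$ queries to the phase of a cell.
\end{itemize}
\end{Theorem}

Let $q(d,\kappa)$ be the least number of evaluations that gives $J$ within $d^{-12}$, with probability at least $2/3$, for all admissible $\Omega_1$ and the worst source. Theorems~\ref{thm:info} and~\ref{thm:upper}(i) give
\[
c\,\kappa^{1/18}\le\log q(d,\kappa)\le C\kappa\log^2d\qquad\text{for}\quad C(\log d)^{18}\le\kappa\le d^{18}.
\]
The upper bound also holds for smaller $\kappa$, and $\log q\ge cd$ for larger $\kappa$ and large $d$. Hence $q(d,\kappa(d))$ is quasi-polynomial in $d$ if and only if $\kappa(d)$ is polylogarithmic in $d$. The instances constructed below lie on a common uniform grid. For $\kappa=d^{18}$ they therefore need $2^{\Omega(d)}$ classical queries but only polynomially many quantum queries.

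\section{Construction of the interfaces}\label{sec:con}

The set $\Omega_1$ is an electrical circuit with two electrodes. Its nodes carry hidden integer labels, and its wires join nodes with equal labels. There are two models, indexed by $b=\pm1$. In the \emph{insulating} model $b=+1$ this rule has no exception. In the \emph{conducting} model $b=-1$ the smallest wires may change the label by an exponentially small fraction of its range. These wires are so numerous that they connect the electrodes well. The construction has four parts: labels, wires, a layered board, and a tiling of $\Omega$ by boards.

Assumption~\ref{ass} makes $n$ and $d$ as large as needed. We set
\[
T=\lfloor n/100\rfloor,\quad K_j=2^{2T-j},\quad h_j=4^{-j},\quad\Lambda=64n^2,\quad\eta=\frac1{100n\Lambda},\quad X=(0,1)^n .
\]

\subsection{Hidden labels}

For $0\le j\le T+1$, a \emph{cell of generation $j$} is a cube of the uniform partition of $X$ with side $h_j$. The parent of $Q$ is denoted by $Q^-$. Put $I(X)=W(X)=\{0,\dots,K_0-1\}$. Going down the generations, give each cell $Q$ of generation $j\ge1$ the following variables, using fresh independent randomness:
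\begin{itemize}
\item a \emph{label} $\theta(Q)$, uniform on $W(Q^-)$;
\item if $j\le T$, an interval $I(Q)=t-U+\{0,\dots,K_j-1\}$, where $t$ is uniform on $W(Q^-)$ and $U$ is uniform on $\{0,\dots,K_j-1\}$, and the \emph{window} $W(Q)=W(Q^-)\cap I(Q)$.
\end{itemize}
We call this law the \emph{prior}. Windows are nested nonempty integer intervals, of length at most $K_j$ in generation $j$.

Let $G$ have generation $j-1$, let $R$ be a child of $G$, and let $Q$ be a child of $R$. Given the variables of $G$ and its ancestors, an interval $I$ of length $K_j$ is chosen as $I(R)$ with probability $|I\cap W(G)|/(K_j|W(G)|)$. Therefore
\begin{equation}\label{eq:joint}
\Pr\big(I(R)=I,\ \theta(Q)=t\big)=\frac{\mathbf 1\{t\in I\cap W(G)\}}{K_j\,|W(G)|}.
\end{equation}
Thus $\theta(Q)$ is uniform on $W(G)$, and given $\theta(Q)=t$, the interval $I(R)$ is uniform among the $K_j$ intervals containing $t$.

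\subsection{Wires and marks}

A \emph{pair of stage $j$}, $1\le j\le T$, is an ordered pair $(S,Q)$ of cells of generation $j+1$ in the same cell $G$ of generation $j-1$. We always write $P=S^-$ and $R=Q^-$. Given the hidden variables, each pair independently carries a Poisson number of \emph{wires} with mean $\rho k(S,Q)$, where
\begin{equation}\label{eq:kernel}
\rho=n^216^{-n},\qquad
k(S,Q)=\begin{cases}1,&\text{if $b=-1$ and $j=T$},\\ |W(G)|\,\mathbf 1\{\theta(P)=\theta(Q)\},&\text{otherwise.}\end{cases}
\end{equation}
Such a wire will join $P$ to $Q$. Note that $k\le K_0$.

Let $\alpha$ be the continuous function that equals $0$ on $[0,0.6]$, equals $1$ on $[0.8,1]$, and is affine in between. Given the hidden variables, each cell $P$ of generation $1$ independently receives the \emph{mark} $+$ with probability $\alpha(\theta(P)/K_0)$, the mark $-$ with probability $\alpha(1-\theta(P)/K_0)$, and the mark $0$ otherwise.

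For $1\le i\le n$, a \emph{line} of type $(j,i)$ is a union of $16$ cells of generation $j+1$ that lie in one cell of generation $j-1$ and agree in all coordinates except the $i$th. The pair $(S,Q)$ \emph{uses} the $n$ lines
\[
(Q_1,\dots,Q_{i-1},\ast,S_{i+1},\dots,S_n),\qquad i=1,\dots,n.
\]
Each line is used by $16^{n+1}$ pairs. For a uniformly chosen one, $P$ and $R$ are independent and uniform on sets of $4^i$ and $4^{n-i+1}$ cells. Hence
\begin{equation}\label{eq:spread}
\text{at least one of $P$ and $R$ is uniform on a set of at least $2^n$ cells.}
\end{equation}
We cut each line into $\Lambda$ equal \emph{lanes} along coordinate $i+1$, taken modulo $n$. The wires using a line are listed in a fixed order, and the $r$th wire receives the $r$th lane if $r\le\Lambda$.

\subsection{The layered board}

A board is a subset of $X\times(0,1)$ made of layers. Layer $\ell$ has a scale $s_\ell$ and a partition of $X$ into boxes. From bottom to top, the layers are:
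\begin{itemize}
\item eight \emph{stripes} of width $1/8$ in the first coordinate, with alternating signs $+$ and $-$, at scale $h_1$;
\item the cells of generation $1$, at scale $h_1$;
\item for $j=1,\dots,T$ in turn, the lanes of types $(j,1),\dots,(j,n)$ and then the cells of generation $j+1$, all at scale $h_{j+1}$.
\end{itemize}
There are at most $n^2$ layers. The sides of a box in layer $\ell$ lie between $s_\ell/\Lambda$ and $16s_\ell$. The layer occupies a height interval $Z_\ell$ of length $s_\ell/n$, with a gap of length $\eta s_\ell$ below it. The first gap starts at height $0$, and the total height is less than $1/2$.

The \emph{core} of a box $B$ in layer $\ell$ is $B^\circ=\{x\in B:\dist(x,\partial B)>\eta s_\ell\}$, and its \emph{plate} is $B^\circ\times Z_\ell$. Certain boxes in consecutive layers are \emph{linked}:
\begin{itemize}
\item a cell of generation $1$ with mark $\pm$ is linked to the stripe of that sign below it;
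\item a wire on $(S,Q)$ links $P$ to its first lane, each of its lanes to the next, and its last lane to $Q$. A link is omitted if one of its lanes is missing.
\end{itemize}
The \emph{footprint} of two boxes $B,B'$ in consecutive layers is $F=B^\circ\cap B'^\circ$. If they are linked, we fill the gap between them over $F$ and call this piece a \emph{via}. The \emph{board} $E$ is the interior of the closure of the union of all plates and vias.

The $i$th and $(i+1)$th lines of a wire meet in the cell $(Q_1,\dots,Q_i,S_{i+1},\dots,S_n)$, and its two lanes cut this cell along different coordinates. Its first line contains $S$ and its last line contains $Q$. Passing to cores shortens each side of these intersections by a fraction at most $1/(10n)$. Hence
\begin{equation}\label{eq:foot}
|F|\ge\frac{h_{j+1}^n}{2\Lambda^2}\quad\text{for the links of a wire of stage $j$},\qquad |F|\ge\frac{h_1^n}4\quad\text{for links to stripes}.
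\end{equation}
A \emph{link test} asks whether two given boxes are linked. Its answer is determined by one mark, or by the lists of wires on at most two lines.

Let $\omega_\pm$ be the union of the plates of the four stripes of sign $\pm$. Put $f_0=\mathbf 1_{\omega_+}-\mathbf 1_{\omega_-}$ and $w=|\omega_+|=|\omega_-|\ge c/n$.

\subsection{Tiling the domain}

Write $\Omega=(0,1)^{n+1}\times(0,1)^{d-n-1}$ and let $Y=(1/d,1-1/d)^{d-n-1}$, so that $|Y|\ge c$. This factor is absent if $n=d-1$. Divide $(0,1)^{n+1}$ into $d^{n+1}$ \emph{tiles} of side $1/d$, and put a rescaled board in each tile. Let $\Omega_1$ be the product of the union of these boards with $Y$. Let $f$ be the product of $\mathbf 1_Y$ with the function that is a rescaled copy of $f_0$ on each tile.

\begin{Lemma}\label{lem:local}
The set $\Omega_1$ is admissible. For each $x\in\mathbb R^d$, the function $\phi$ near $x$ is determined by at most $n^2$ link tests on a single board, and the choice of these tests depends only on $x$.
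\end{Lemma}

\begin{proof}
The plates of one layer, and the vias in one gap, have area at most $C\Lambda$. So a board has area at most $Cn^4$, and $\mathcal H^{d-1}(\Gamma)\le Cdn^4\le d^6$.

The distances to a product set and to its complement are determined by the corresponding distances in the factors. We may therefore ignore $Y$ and work in the units of one tile. Distinct footprints in the gap below layer $\ell$ are at least $2\eta s_\ell$ apart. So at most one of them is within distance less than $\eta s_\ell$ of the horizontal projection of $x$. We test this link in each gap.

Outside the boards, a via can be closer to a point than both adjacent plates only if the point lies at the height of its gap and within $\eta s_\ell/2$ of the via. Inside a board, a cube contained in $E$ can enter a gap only if its horizontal projection lies in a single footprint, which then contains the projection of its center. Thus only the tested vias affect $\phi$ near $x$.
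\end{proof}

\section{Complexity analysis}\label{sec:an}

We first show that the two models have very different energies, and then that few link tests cannot tell them apart.

\subsection{Energy estimates}

\begin{Lemma}\label{lem:ins}
For every insulating board there is $v\in H_0^1((0,1)^{n+1})$ such that $|v|\le C$, $v=\pm1$ on $\omega_\pm$, $\nabla v=0$ a.e.\ in $E$, and $\|\nabla v\|_{L^2}^2\le Cn^7$.
\end{Lemma}

\begin{proof}
Let $\Psi(t)$ equal $-1$ for $t\le0.4K_0$, equal $1$ for $t\ge0.6K_0$, and be affine in between. For a cell $G$ of generation at most $T$, put $\vartheta(G)=\Psi(\min W(G))$. For a lane of stage $j$ or a cell $B$ of generation $j+1\ge2$, let $G(B)$ be the cell of generation $j-1$ containing it. In the first two layers let $G(B)=X$.

Assign a value $V(B)$ to every box. A cell receives $\Psi$ of its label, and a lane receives $\Psi$ of the common label at the ends of its wire. An unused lane receives $\vartheta(G(B))$, and a stripe of sign $\pm$ receives $\pm1$. Linked boxes then have equal values.

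Fix a layer $\ell$, write $s=s_\ell$, and let $m$ be the generation of its cells $G(B)$, so that $2^{-m}\le4\sqrt s$. Since the windows are nested, telescoping along ancestors gives
\[
V_\ell:=\sum_BV(B)\mathbf 1_B=\sum_{i=0}^m\ \sum_{G\text{ of generation }i}\delta_G\mathbf 1_G+\sum_B\delta_B\mathbf 1_B,
\qquad|\delta_G|\le C2^{-i},\quad|\delta_B|\le C\sqrt s.
\]
Here $\delta_G=\vartheta(G)-\vartheta(G^-)$, $\delta_X=\vartheta(X)$ and $\delta_B=V(B)-\vartheta(G(B))$. For the same reason, $|V_{\ell+1}-V_\ell|\le C\sqrt s$.

Define $v_\ell$ by replacing each indicator $\mathbf 1_H$ in this expansion with $\min\{1,\dist(x,\mathbb R^n\setminus H)/(\eta s)\}$. Then $v_\ell$ is bounded by $C$, vanishes on $\partial X$, and equals $V(B)$ on $B^\circ$. The cutoffs of generation $i$ differ from the indicators on a set of measure at most $2n\eta s4^i$. So generation $i$ contributes at most $(Cn\eta s)^{1/2}$ to $\|v_\ell-V_\ell\|_{L^2(X)}$ and at most $(Cn/(\eta s))^{1/2}$ to $\|\nabla v_\ell\|_{L^2(X)}$. Adding the contribution of the boxes, we obtain
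\[
\|v_\ell-V_\ell\|^2_{L^2(X)}\le C(T^2n\eta+1)s\le Cs,\qquad
\|\nabla v_\ell\|^2_{L^2(X)}\le C\Big(\frac{T^2n}\eta+\frac1{\eta^2}\Big)\frac1s\le\frac{Cn^6}s.
\]

Let $v=v_\ell$ at heights in $Z_\ell$, let $v=0$ at height $0$, and interpolate linearly across the gaps. Then $v$ is constant on every plate and every via. A layer and its gap contribute at most $Cn^5+C/\eta\le Cn^5$ to the Dirichlet integral. Finally, reflect $v$ evenly across the top of the last layer and extend it by zero. There are at most $n^2$ layers, and the claim follows.
\end{proof}

\begin{Lemma}\label{lem:cond}
With probability at least $1-2^{-n}$, a conducting board satisfies
\begin{equation}\label{eq:cond}
\frac1w\Big|\int f_0v\Big|\le Cn^5\|\nabla v\|_{L^2(E)}+2^{-n/10}\|\nabla v\|_{L^2((0,1)^{n+1})}\qquad\text{for all }v\in H^1((0,1)^{n+1}).
\end{equation}
\end{Lemma}

\begin{proof}
We may assume that $v$ has mean zero. Let $v_B$ be its mean over the plate of $B$, and put $e=\|\nabla v\|_{L^2(E)}$.

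\smallskip
\noindent{\it Step 1. The energy along wires.} Consider the links between layers $\ell$ and $\ell+1$. Their footprints are disjoint. The Poincar\'e constant of a box is its longest side divided by $\pi$, in every dimension. Hence replacing $v_B$ by the mean over $F\times Z_\ell$ causes a total weighted squared error at most $Cns_\ell$ times the Dirichlet integral over the plates. The same holds in layer $\ell+1$. The two new means are compared by integrating vertically through the via. This gives
\[
\sum_{\text{links}}|F|\,(v_B-v_{B'})^2\le Cns_\ell\int|\nabla v|^2,
\]
where the integral is over the plates of the two layers and the vias between them. Suppose that no lane is missing. A wire has $n+1$ links, and different wires share no link. By \eqref{eq:foot} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:wire}
h_{j+1}^n\sum_{\text{wires of stage }j}(v_P-v_Q)^2\le Cn^2\Lambda^2h_je^2\le Cn^64^{-j}e^2 .
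\end{equation}
Likewise, $h_1^n\sum(v_P-v_B)^2\le Cne^2$, where the sum is over the links between cells $P$ and stripes $B$.

\smallskip
\noindent{\it Step 2. A consistent family of currents.} For $t\in\mathbb Z$ let
\[
\chi_i(t)=\gamma_i\max\Big\{0,\ \min\Big\{1,\ \frac{T(t+1)}{K_i},\ \frac{T(K_i-1-t)}{K_i}\Big\}\Big\},
\]
where $\gamma_i$ is chosen so that $\sum_t\chi_i(t)=K_i$. Then $1\le\gamma_i\le1+C/T$, and $\chi_i$ is supported in $\{0,\dots,K_i-2\}$. For a cell $G$ of generation $j-1$ with ancestors $X=G_0,\dots,G_{j-1}=G$, put
\[
\Phi_G(t)=K_0\prod_{i=0}^{j-1}\chi_i\big(t-\min I(G_i)\big),\qquad g_G(t)=\Phi_G(t-1)-\Phi_G(t).
\]
If $\Phi_G(t)\ne0$, then $t$ and $t+1$ lie in $W(G)$. So $g_G$ is supported in $W(G)$ and has sum zero. Since $\prod_i\gamma_i\le C$ and $\chi_i$ has Lipschitz constant at most $CT/K_i$, we have $|g_G|\le CT2^j$.

For a cell $P$ of generation $1\le j\le T$, define $g(P)=g_{P^-}(\theta(P))$. Let $j<T$, and let $Q$ be a grandchild of $G$ with parent $R$. By \eqref{eq:joint}, given $\theta(Q)=t$, the number $t-\min I(R)$ is uniform on $\{0,\dots,K_j-1\}$. Both $\chi_j(t-\min I(R))$ and $\chi_j(t-1-\min I(R))$ therefore have mean one. Given the variables of $G$ and its ancestors, it follows that
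\begin{equation}\label{eq:mart}
\E\big[g(Q)\mid\theta(Q)=t\big]=g_G(t).
\end{equation}

\smallskip
\noindent{\it Step 3. Concentration.} Put $\delta=2^{-n/4}$ and $L=2^{n/50}$, so that $K_0\le L$ and $|g|\le L$. Given the variables of $G$ and its ancestors, its $4^n$ children, together with their descendants, are independent. By Hoeffding's inequality, an average of at least $2^n$ independent variables bounded by one is within $\delta$ of its mean, except with probability $2\exp(-2^{n/2}/2)$. We need only $\exp(O(n^2))$ such events. Hence, except with probability $e^{-n^2}$, the following hold for all $G$ and $t\in W(G)$.
\begin{itemize}
\item[(a)] The fractions of children and of grandchildren of $G$ with label $t$ are $|W(G)|^{-1}+O(\delta)$, and the mean of $g$ over the children is $O(\delta L)$.
\item[(b)] If $j<T$, the mean of $g(Q)\mathbf 1\{\theta(Q)=t\}$ over the grandchildren is $g_G(t)/|W(G)|+O(\delta L)$.
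\item[(c)] The mean of $k$ over the pairs using any line is at most $2$.
\item[(d)] Over the cells of generation $1$ above any stripe, the positive and negative parts of $g$ both have mean $\gamma_0+O(\delta L)$.
\end{itemize}
Item (b) uses \eqref{eq:mart}. For (c), we fix $Q$ and average over $P$, or fix $P$ and average over $R$, according to \eqref{eq:spread}. For (d), note that $\chi_0$ rises from $0$ to $\gamma_0$ and then falls back to $0$.

Fix hidden variables with these properties. The number of wires ending at a cell $Q$ of generation at least $2$ is Poisson with mean at least $n^2/2$. The number on a line is Poisson with mean at most $32n^2$. There are at most $e^{n^2/10}$ cells and lines. So, except with probability $2^{-2n}$, every such $Q$ has at least two wires and no lane is missing.

We may generate the wires at $Q$ by taking a Poisson number of terms from an i.i.d.\ sequence of cells $S$. Let $\pi(Q)$ and $\pi'(Q)$ be the parents of the first two terms. They are independent and uniform among the children of $G$ with label $\theta(Q)$ if $j<T$, and among all children of $G$ if $j=T$. We claim that, except with probability $2^{-2n}$, every cell $P$ of generation $j$ satisfies
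\begin{align}
4^{-n}\sum_{Q:\,\pi(Q)=P}g(Q)&=g(P)+O(2^{-n/5}),&&j<T,\label{eq:bal1}\\
4^{-n}\sum_Qg(\pi(Q))\big(\mathbf 1\{\pi(Q)=P\}-\mathbf 1\{\pi'(Q)=P\}\big)&=g(P)+O(2^{-n/5}),&&j=T.\label{eq:bal2}
\end{align}
Indeed, by (a) and (b), both left-hand sides have expectation $g(P)+O(\delta L^2)$. Each sum has independent terms bounded by $L$, with total variance at most $C4^nL^2$. By Bernstein's inequality, the left-hand sides are within $\delta L$ of their expectations except with probability $2\exp(-c2^n)$. A union bound proves the claim.

\smallskip
\noindent{\it Step 4. Telescoping.} Let $M_j=\avg_Pg(P)v_P$, taken over the cells of generation $j$. For $j\le T$ we have
\[
\avg_P|v_P|\le Cn4^T\|v\|_{L^2}\le CnL\|\nabla v\|_{L^2},
\]
and the same bound holds for the stripes. Put $r=CnL2^{-n/5}\|\nabla v\|_{L^2}$. For $j<T$, \eqref{eq:bal1} and \eqref{eq:wire} give
\[
|M_{j+1}-M_j|\le\Big|\avg_Qg(Q)\big(v_Q-v_{\pi(Q)}\big)\Big|+r\le CT2^j\cdot n^32^{-j}e+r\le Cn^4e+r.
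\]
Similarly, \eqref{eq:bal2} and \eqref{eq:wire} give
\[
|M_T|\le\Big|\avg_Qg(\pi(Q))\big(v_{\pi(Q)}-v_{\pi'(Q)}\big)\Big|+r\le Cn^4e+r.
\]
Thus $|M_1|\le Cn^5e+Tr$.

In generation $1$, $g(P)>0$ forces $\theta(P)\ge0.8K_0$ and hence the mark $+$. Likewise, $g(P)<0$ forces the mark $-$. By Step 1, replacing each $v_P$ in $M_1$ by the mean on its linked stripe causes an error at most $CT\sqrt n\,e$. By (d), the resulting sum is $\gamma_0w^{-1}\int f_0v+O(r)$. Since $CTnL2^{-n/5}\le2^{-n/10}$, we obtain \eqref{eq:cond}.
\end{proof}

\subsection{Indistinguishability}

\begin{Proposition}\label{prop:tv}
For every deterministic strategy that makes $q\le2^{T/4}$ adaptive link tests on a board, the laws of the answers in the two models are within $2^{-T/3}$ in total variation.
\end{Proposition}

\begin{proof}
We give the strategy more information. It makes at most $2q$ inspections, each of which reveals a mark or all wires on a line. Newly revealed wires are listed in random order. We compare each model with an idealized experiment and then couple the two idealized experiments.

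\smallskip
\noindent{\it Step 1. The idealized experiment.} The wires are drawn from the Poisson process with constant intensity $\rho$. The hidden variables are generated only when needed. A cell is \emph{exposed} once its variables have been generated, and ancestors are always exposed first. When a mark is requested for the first time, we expose its cell according to the prior, if necessary, and draw the mark from its conditional law.

Call a pair $(S,Q)$ \emph{irregular} if $P=R$ or if $P$ and $R$ are both exposed. We abort if a new wire lies on an irregular pair, or if more than $64n^2q$ wires have appeared. Otherwise we treat the new wire by one of two rules.
\begin{itemize}
\item[(R1)] If $P$ is unexposed, expose $Q$ and its ancestors according to the prior, where necessary. Set $\theta(P)=\theta(Q)$ and draw $I(P)$ from the prior.
\item[(R2)] If $P$ is exposed, then $R$ and $Q$ are not. Set $\theta(Q)=\theta(P)$, and choose $I(R)$ uniformly among the intervals of length $K_j$ containing $\theta(Q)$. Draw the remaining variables of $R$ and $Q$ from the prior.
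\end{itemize}
If $b=-1$ and $j=T$, the copied label in either rule is replaced by a fresh uniform point of $W(G)$. By \eqref{eq:joint} and \eqref{eq:kernel}, in all cases the new variables have density $k(S,Q)$ with respect to their prior conditional law.

At most $Cn^3q$ cells are exposed before an abort. By \eqref{eq:spread}, the fraction of irregular pairs on any line is therefore at most $Cn^3q2^{-n}$. The new wires on a line can be produced by drawing a Poisson number, with mean $16n^2$, of independent uniform pairs and discarding those on previously inspected lines. Hence the probability of an abort is at most
\[
Cn^5q^22^{-n}+e^{-n^2}\le2^{-n/2}.
\]

\smallskip
\noindent{\it Step 2. Comparison with the true model.} Fix a transcript $\sigma$ without an abort. Let $\mathcal U$ be the set of pairs that use the inspected lines, and let $p_0(\sigma)$ be the probability of its wire lists under the constant intensity. Let $\Xi$ be the product of $k$ over its wires and of the conditional probabilities of its marks. With expectations taken under the prior, the idealized and true probabilities of $\sigma$ are
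\[
p^{\rm id}(\sigma)=p_0(\sigma)\,\E\,\Xi,\qquad
p(\sigma)=p_0(\sigma)\,\E\Big[\Xi\exp\Big(-\rho\sum_{\mathcal U}(k-1)\Big)\Big].
\]
Suppose $\E\,\Xi>0$, and tilt the prior by $\Xi$. This factor depends only on exposed cells. If a pair is regular at the end of $\sigma$, then either $\theta(P)$ or $(I(R),\theta(Q))$ still has its prior conditional law. In both cases $k$ has tilted mean one, by \eqref{eq:joint}. Irregular pairs have $k\le K_0$. So the tilted mean of $\rho\sum_{\mathcal U}(k-1)$ is at most $CK_0n^5q^22^{-n}\le2^{-n/2}$. Jensen's inequality yields
\[
p(\sigma)\ge(1-2^{-n/2})\,p^{\rm id}(\sigma).
\]
Thus each model is within $2\cdot2^{-n/2}$ of its idealization in total variation.

\smallskip
\noindent{\it Step 3. Coupling.} Run the two idealized experiments with the same wires and the same auxiliary random numbers until a mark differs. Let $\Delta$ be the largest difference so far between corresponding labels or endpoints of intervals. Endpoints of windows are maxima or minima of endpoints of intervals, so they also differ by at most $\Delta$.

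Generate a uniform point of an integer interval $[x,y]$ as $\lfloor(1-U)x+U(y+1)\rfloor$, with $U$ uniform on $[0,1)$. This map is monotone in $x$ and $y$ and commutes with integer translations. Hence it does not increase $\Delta$. Neither does copying a label, nor placing an interval around a point with a common offset. The rules differ only for wires of stage $T$. There the new labels lie in the respective windows $W(G)$, so $\Delta$ grows by at most $K_{T-1}$. Consequently,
\[
\Delta\le64n^2qK_{T-1}=128n^2q2^{-T}K_0.
\]
Since $\alpha$ is Lipschitz, each pair of marks can be coupled to differ with conditional probability at most $C\Delta/K_0$. The two idealized experiments are therefore within $Cn^2q^22^{-T}\le Cn^22^{-T/2}$ of each other. Adding the errors from Step 2 completes the proof.
\end{proof}

\subsection{Proofs of the lower bounds}

From now on, the law of a conducting board is conditioned on \eqref{eq:cond}. This increases the bound in Proposition~\ref{prop:tv} to at most $2^{1-T/3}$.

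Consider any tiling in which a fraction $\beta$ of the boards is insulating. Use the rescaled function from Lemma~\ref{lem:ins} on the insulating tiles and zero on the others. Multiply it by a cutoff in the remaining variables that equals one on $Y$, vanishes on the boundary, and has gradient at most $d$. The result $v\in H_0^1(\Omega)$ has $\nabla v=0$ a.e.\ in $\Omega_1$, and
\[
\int a|\nabla v|^2\le C\beta d^2n^7,\qquad\int fv=2\beta w|Y|.
\]
Since $(\int fv)^2\le J\int a|\nabla v|^2$, we get
\begin{equation}\label{eq:Jlow}
J\ge c\beta J_*,\qquad\text{where }J_*=w^2d^{-2}n^{-7}\ge cd^{-11}.
\end{equation}

Let $\Omega_-$ be the union of the conducting tiles, times $Y$. Apply \eqref{eq:cond} to $u$ on each such tile, for a.e.\ point of $Y$, and use the Cauchy--Schwarz inequality. Since $\|\nabla u\|_{L^2(\Omega_1)}^2\le J/\kappa$, $\|\nabla u\|_{L^2(\Omega)}^2\le J$ and $\kappa\ge n^{18}$,
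\begin{equation}\label{eq:Jup}
\Big|\int_{\Omega_-}fu\Big|\le\frac wd\big(Cn^5\kappa^{-1/2}+2^{-n/10}\big)\sqrt J\le C\sqrt{J_*J/n}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Draw one board and place it in every tile. If it is insulating, then $J\ge cJ_*$ by \eqref{eq:Jlow}. If it is conducting, then $J\le CJ_*/n$ by \eqref{eq:Jup}. Since $d^{-12}\le CJ_*/d$, an estimate with the stated accuracy determines the model. The algorithm thus distinguishes the models with advantage at least $1/3$, and so does some fixed choice of its random seed. By Lemma~\ref{lem:local}, $2^{n/500}$ evaluations can be simulated by $n^22^{n/500}\le2^{T/4}$ link tests. Proposition~\ref{prop:tv} shows that this number is insufficient.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Give the tiles independent uniform signs $b$, and independent boards from the corresponding models. Let $f_b$ be $f$ multiplied by the sign of the tile. With probability at least $3/4$ we have $\beta\ge1/3$. In that case \eqref{eq:Jlow} and \eqref{eq:Jup} give
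\begin{equation}\label{eq:corr}
\int f_bu=J-2\int_{\Omega_-}fu\ge J/2\ge cd^{-11}.
\end{equation}
We show that no small network has such a correlation with $f_b$.

\smallskip
\noindent{\it Step 1. Reduction to a finite family.} We may take $N=\lfloor2^{n/500}\rfloor$, so that $N\ge d$. The activations and $\phi$ are $1$-Lipschitz, and all unit values are at most $2^{CN^2}$ for inputs in $\Omega$. Rounding the weights to $CN^2$ binary places changes the output by at most $2^{-N}\le d^{-12}$. The rounded networks form a family of at most $2^{CN^3}$ descriptions, independent of the interface. For each description, let $y$ be the output truncated to $[-d^{12},d^{12}]$ and divided by $d^{12}$.

Since $\|u\|_{L^2}\le1$, truncating $u$ in this way changes it by at most $d^{-12}$ in $L^1$. If some network had $L^2$ error less than $d^{-12}$, then \eqref{eq:corr} would give a member of the family with
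\begin{equation}\label{eq:target}
\int f_by\ge d^{-12}\big(cd^{-11}-3d^{-12}\big)\ge d^{-24}.
\end{equation}

\smallskip
\noindent{\it Step 2. Decoupling the tiles.} Let $x_1,\dots,x_m$ be independent uniform points of $\Omega$, with $m=\lceil2^{n/2}\rceil$. For each description put $y_i=f_b(x_i)y(x_i)$, with one exception. We put $y_i=0$ if the tile of $x_i$, or a tile consulted while evaluating $y(x_i)$, belongs to another point $x_{i'}$. For a fixed interface and description, at most $N+1$ tiles are involved, and they do not depend on the other points. So the exception has probability at most $m(N+1)d^{-n-1}$. Averaging over the points and then over the interface, we obtain
\[
\E\max_y\int f_by\le\E\max_y\frac1m\sum_{i=1}^my_i+m(N+1)2^{-n}.
\]

Now fix the points and the boards of all tiles that contain none of them. Then $y_i$ depends only on the sign and the board of its own tile, because the evaluation can be stopped as soon as the exception occurs. Hence, for a fixed description, the $y_i$ are independent and bounded by one. Apart from the factor $b$, each is computed from at most $n^2N\le2^{T/4}$ link tests on its board. By Proposition~\ref{prop:tv}, its mean is at most $2^{1-T/3}$. Hoeffding's bound for the maximum over $2^{CN^3}$ descriptions gives
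\[
\E\max_y\int f_by\le2^{1-T/3}+C\sqrt{N^3/m}+m(N+1)2^{-n}\le2^{-n/400}.
\]
The maximum is nonnegative, since the family contains the zero network. With probability at least $3/4$ it is at most $4\cdot2^{-n/400}$, which is less than $d^{-24}$ by Assumption~\ref{ass}. So some interface satisfies \eqref{eq:corr} while no member of the family satisfies \eqref{eq:target}. This proves the theorem.
\end{proof}

\begin{Remark}
The model in \cite{HJWX} also has a reaction term. A known reaction coefficient with values in $[0,1]$ adds at most $C\beta$ to the energy of the trial function in \eqref{eq:Jlow} and does not affect \eqref{eq:Jup}. Both lower bounds therefore remain valid in that case, with $J=\int fu$.
\end{Remark}

\section{Conclusions}

We have shown that a level-set description does not remove the curse of dimensionality from elliptic interface problems, even when the contrast and the area of the interface are polynomial in the dimension. The obstruction affects both the information needed for training and the size of networks that use the level-set function as a unit. A dimension-robust theory must therefore restrict the contrast, or assume more about the geometry than a bound on its area.

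The results are asymptotic, and we have not optimized the exponents. The correct power of $\kappa$ in $\log q(d,\kappa)$ lies between $1/18$ and $1$ and remains open. The hard level-set functions are random, and we do not claim that they have small networks of their own. Whether the lower bounds persist under that restriction, given a suitable complexity assumption, is also open.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app}

The proof combines the Neumann series used in \cite{MoulinecSuquet} with the higher integrability argument of Meyers \cite{Meyers}, applied as in \cite{BDN}.

\smallskip
\noindent{\it Step 1. A series for $J$.} Extend $a$ evenly, and $u$ and $f$ oddly, in each variable to the torus $(\mathbb R/2\mathbb Z)^d$ with normalized measure. Let $\Pi=\nabla\Delta^{-1}\nabla\cdot$ be the orthogonal projection onto gradients. Put $\mu=1-a/\kappa$, $\mathbf g=\nabla(-\Delta)^{-1}f$ and $\xi=\nabla u$. Then $\|\mathbf g\|_2\le1$, $0\le\mu\le1-1/\kappa$, and
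\begin{equation}\label{eq:series}
\xi=\Pi(\mu\xi)+\mathbf g/\kappa,\qquad J=(\mathbf g,\xi)=\frac1\kappa\sum_{k\ge0}\big(\mathbf g,(\Pi\mu)^k\mathbf g\big).
\end{equation}
The terms with $k>m=\lceil\kappa\log(4/\varepsilon)\rceil$ contribute at most $\varepsilon/4$.

\smallskip
\noindent{\it Step 2. Proof of {\rm(ii)}.} We have $\mu=(1-1/\kappa)\chi$, where $\chi$ is the indicator of the phase $a=1$. Each of the projections $\Pi$ and $\chi$ is the average of the identity and a reflection. The reflection $2\Pi-1$ does not depend on the interface, and a controlled application of $2\chi-1$ costs one query.

Draw $k$ with probability $\kappa^{-1}(1-1/\kappa)^k$, and return zero if $k>m$. Otherwise replace each factor of $(\Pi\chi)^k$ at random by the identity or its reflection. Apply the Hadamard test to the resulting unitary and the state $\mathbf g/\|\mathbf g\|_2$, and multiply the outcome by $\|\mathbf g\|_2^2$. This uses at most $m$ queries and gives a variable in $[-1,1]$ whose mean is the truncated series. It suffices to average $C\varepsilon^{-2}$ repetitions. There are finitely many inputs, so all states that occur lie in a finite-dimensional subspace.

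\smallskip
\noindent{\it Step 3. Regularization.} The periodic heat kernel $p_s$ is a product of one-dimensional kernels. Hence $\|\partial_ip_s\|_1\le Cs^{-1/2}e^{-cs}$ and $\|\partial_i\partial_jp_s\|_1\le Cs^{-1}e^{-cs}$. It follows that $\|\mathbf g\|_\infty\le C\sqrt d$. Moreover, for $t\le1/2$, the operator $\Pi_t=e^{t\Delta}\Pi$ is convolution with the kernel $\mathbf K=-\int_t^\infty\nabla^2p_s\,ds$, and $\|\mathbf K\|_1\le Cd^2\log(1/t)$.

Each Riesz transform on $\mathbb R^d$ has $L^4$ norm $\cot(\pi/8)$ \cite{IM}, and this bound transfers to the torus. Thus $\|\Pi\|_{L^4\to L^4}\le Cd^2$. By interpolation with $L^2$, $\|\Pi\|_{L^p\to L^p}\le1+1/(2\kappa)$ for $\gamma:=1/2-1/p=c/(\kappa\log d)$. The Neumann series then gives $\|\xi\|_p\le C\sqrt d$.

The set where $a(\cdot+z)\ne a$ has measure at most $A|z|$. The energy estimate for $u(\cdot+z)-u$ and H\"older's inequality yield
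\[
\|\xi(\cdot+z)-\xi\|_2\le|z|+C\kappa\sqrt d\,(A|z|)^\gamma.
\]
Let $\xi_t$ solve $\xi_t=\Pi_t(\mu\xi_t)+\mathbf g/\kappa$. Subtracting this from \eqref{eq:series} and averaging the last estimate over a Gaussian $z$, we obtain
\[
\|\xi-\xi_t\|_2\le\kappa\big\|(1-e^{t\Delta})(\xi-\mathbf g/\kappa)\big\|_2\le C\kappa\sqrt{dt}+C\kappa^2\sqrt d\,\big(A\sqrt{2dt}\big)^\gamma.
\]
This is at most $\varepsilon/4$ when $\log(1/t)=C\kappa\log d\,\log(d\kappa A/\varepsilon)$.

\smallskip
\noindent{\it Step 4. Proof of {\rm(i)}.} It remains to estimate $(\mathbf g,(\Pi_t\mu)^k\mathbf g)$ for $k\le m$. Draw $x_0$ uniformly, and draw the increments $x_{i-1}-x_i$ independently with density $|\mathbf K|/\|\mathbf K\|_1$. Importance sampling gives an unbiased estimator that is bounded by $Cd\|\mathbf K\|_1^k$ and needs the phase at $x_1,\dots,x_k$ only. By Chebyshev's inequality, $(Cdm/\varepsilon)^C(2+\|\mathbf K\|_1)^{2m}$ evaluations give the truncated series within $\varepsilon/2$, with probability at least $2/3$. The choices of $m$ and $t$ give the stated bound. \qed

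\end{document}
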